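# Spectral-Decay: Each layer adds one to the eigenvalue decay exponent of a deep neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral theories of model compression start from the observation that the covariance matrices of internal layers have rapidly decaying eigenvalues. They treat this decay as a quantity to be measured or assumed. We show that, in the norm constrained model of those theories, the network itself produces the decay. For every non-constant real analytic activation, each hidden layer after the first raises the worst-case decay exponent by exactly one, uniformly over weights, widths, input dimensions and data distributions. The exponent of the $\ell$-th layer is $\ell-1+\gamma$, where $\gamma\in(0,1]$ depends only on the activation and the norm bound. For GELU, the worst-case $j$-th eigenvalue has exact order $j^{-\ell}$, and the layer can be pruned to $O(\varepsilon^{-2/\ell})$ nodes at error $\varepsilon$, which is optimal. For ReLU, depth gains only powers of $\log j$. The same number $\gamma$ determines generalization. For non-polynomial analytic activations, the optimal exponent among learning rates with polynomial dependence on the dimension is $(1+\gamma)/(2+\gamma)$, and the uncompressed network attains it at every depth.

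## 1 Introduction

A trained deep network can often be replaced by a much narrower one, and a basic question is which quantity decides how narrow. Suzuki et al. [20] proposed the *degree of freedom* of each layer, a function of the eigenvalues of its covariance matrix. Their method, Spectral-Pruning, keeps roughly this many nodes. Its guarantees are strong when the eigenvalues decay quickly, as they did in the experiments of [20].

This leaves open why the eigenvalues decay. Norm bounds control the trace, which gives $O(1/j)$ for the $j$-th eigenvalue and the Monte Carlo width $\varepsilon^{-2}$. Classical smoothness arguments give more, but their gain disappears as the input dimension grows. Spectral generalization bounds therefore take the decay as an input [14, 19, 21].

In this paper we derive the decay in the norm constrained model of [20], with no assumption on the training algorithm and only boundedness of the inputs. As in [20], the input is layer 1. Our contributions are as follows.

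- We prove an exact depth law for the decay exponent under analytic activations (Theorem 1). For ReLU we show that depth gains only logarithmic factors (Theorem 2).
- We deduce dimension-free pruning widths whose exponents decrease with depth, with matching lower bounds (Theorem 3).
- We determine the optimal learning exponent among bounds that are polynomial in the dimension (Theorem 4). The upper bound is for the original network, which [20] could handle only under an assumption on the validation error.

| Activation | Eigenvalue exponent, layer $\ell$ | Exponent of $1/\varepsilon$ in the width | Learning exponent |
|---|---|---|---|
| GELU, erf, sine | $\ell$ | $2/\ell$ | $2/3$ |
| tanh, sigmoid, softplus, SiLU | $\ell-1+\gamma$ | $2/(\ell-1+\gamma)$ | $(1+\gamma)/(2+\gamma)$ |
| ReLU | $1$ | $2$ | $1/2$ |

In the second row, $\gamma\asymp\min\{1,1/R\}$, where $R$ is the norm bound.

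## 2 Network model and pruning algorithm

### 2.1 The model and its decay exponents

Let $P$ be a distribution on the unit Euclidean ball $\mathbb B^d$. It may be an empirical distribution. For a continuous activation $\eta$, set $h_1(x)=x$ and

$$\phi_{\ell+1,u}(x)=\eta\big(\langle w^{(\ell)}_u,h_\ell(x)\rangle+b^{(\ell)}_u\big)\quad(1\le u\le m_{\ell+1}),\qquad h_{\ell+1}=\frac{\phi_{\ell+1}}{\sqrt{m_{\ell+1}}}.$$

The output is $f=\langle w^{(L)},h_L\rangle+b^{(L)}$, where $L\ge2$. Let $\mathcal F_L$ be the class of these networks, of arbitrary widths, in which all weight vectors and biases satisfy $\|w\|\le R$ and $|b|\le R$.

In terms of the unnormalized nodes, this is the row constraint $\|W^{(\ell)}_{u,\cdot}\|\le R/\sqrt{m_\ell}$ of [20]. We have rescaled their input cube and enlarged it to a ball, and we do not require $\eta$ to be scale invariant.

Let $\mu^{(\ell)}_1\ge\mu^{(\ell)}_2\ge\cdots$ be the eigenvalues of $\Sigma_\ell=\mathbb E[h_\ell h_\ell^\top]$, padded with zeros. The degree of freedom and the tail sum are

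$$N_\ell(\lambda)=\sum_j\frac{\mu_j^{(\ell)}}{\mu_j^{(\ell)}+\lambda},\qquad T_\ell(j)=\sum_{i>j}\mu_i^{(\ell)}.$$

Let $\mu_\ell^*(j;d)$ be the supremum of $\mu_j^{(\ell)}$ over all widths, admissible weights and distributions on $\mathbb B^d$. Define

$$\mu^*_\ell(j)=\sup_d\mu_\ell^*(j;d),\qquad \alpha_\ell=\sup\{\alpha:\ \mu^*_\ell(j)=O(j^{-\alpha})\}.$$

For the input layer, $\mu_1^*(j)=1/j$ and $\alpha_1=1$.

Constants $c,C>0$ may depend on $\eta$, $R$, the depth, the noise level and any exponents that have been fixed. They never depend on $d$, the widths, the weights or $P$. All nodes and pre-activations are bounded by such a constant, so $\alpha_\ell\ge1$.

### 2.2 Algorithm description

To prune layer $\ell$ at level $\lambda>0$, choose a sparse diagonal matrix $D$ as in Lemma 7 and keep the nodes in its support. Replace each weight vector $w$ that reads this layer by $D\beta$, where $\beta$ minimizes

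$$\mathbb E\langle w-D\beta,h_\ell\rangle^2+\lambda\|\beta\|^2.\tag{1}$$

The biases and the factors $m_\ell^{-1/2}$ are unchanged, and all regressions use the original network. Doing this in every hidden layer gives the pruned network $f^\sharp$. The regression is that of [20]; only the selection rule differs.

## 3 Eigenvalue decay, compression accuracy and generalization error

### 3.1 Eigenvalue decay analysis

**Assumption 1.** The activation $\eta$ is real analytic on $\mathbb R$ and is not constant.

Let $r(M)\in(0,\infty]$ be the supremum of those $r$ for which $\eta$ extends holomorphically to the $r$-neighborhood of $[-M,M]$ in $\mathbb C$. It equals $\infty$ for GELU, $\pi/2$ for tanh, and $\pi$ for sigmoid, softplus and SiLU.

**Theorem 1** (Depth law). *Under Assumption 1, for every $R>0$ there is $\gamma=\gamma(\eta,R)\in(0,1]$ such that*

$$\alpha_\ell=\ell-1+\gamma\qquad\text{for all }\ell\ge2.\tag{2}$$

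*It satisfies*

$$\frac1{14}\min\Big\{1,\frac{r(2R)}R\Big\}\le\gamma\le\frac{30\,r(R)}R.\tag{3}$$

*If $r(R)>R$, in particular if $\eta$ is entire, then*

$$cj^{-\ell}\le\mu^*_\ell(j)\le Cj^{-\ell},\qquad\sum_j\big(\mu_j^{(\ell)}\big)^{1/\ell}\le C,\qquad N_\ell(\lambda)\le C\lambda^{-1/\ell}.\tag{4}$$

The proof is given in Appendix A. The weights need not be small: the poles of tanh reduce the gain of the first hidden layer, but every later layer adds a full unit.

The gain also holds for each individual network. Fix a network and a compact set $\mathcal X\subset\mathbb B^d$. Put $S_\ell(\alpha)=\sup_P\sum_j(\mu_j^{(\ell)})^{1/\alpha}$, where $P$ ranges over distributions on $\mathcal X$.

**Proposition 1** (One layer). *Under Assumption 1, for every $\alpha>1$ and $S>0$ there is $S'=S'(\eta,R,\alpha,S)$ such that $S_\ell(\alpha)\le S$ implies $S_{\ell+1}(\alpha+1)\le S'$.*

**Kernel method perspective.** For a linear network, the law follows by multiplying Hilbert–Schmidt operators. The difficulty is that a nonlinearity creates new directions, which could undo the decay already obtained. We construct a feature map of the current layer in which *every* admissible node of the next layer is a bounded linear functional, and whose kernel loses none of the spectral summability. The next layer is a Hilbert–Schmidt image of this feature map, which supplies the gain.

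For ReLU, the new directions undo almost all of the gain.

**Theorem 2** (Non-analytic activations).

*(i) If $\eta$ fails to be analytic at some point of $[-R,R]$, then $\alpha_2=1$.*

*(ii) If $\eta$ is Lipschitz, then $T_\ell(j)\le C(\log j)^{-\ell}$ for all $\ell,j\ge2$.*

*(iii) For ReLU and all $\ell,j\ge2$,*

$$\frac{c}{j(\log j)^{\ell+1/2}}\le\mu_\ell^*(j)\le\frac{C}{j(\log j)^{\ell}}.$$

The proof is given in Appendix B. Thus the norm constraint alone cannot explain a dimension-free power law faster than $1/j$ in a ReLU network.

### 3.2 Approximation error analysis

**Theorem 3** (Optimal widths). *For all $f\in\mathcal F_L$, $P$ and $\varepsilon\in(0,1/2)$, there is a pruned network with $\|f-f^\sharp\|_{L_2(P)}\le\varepsilon$ whose widths satisfy, simultaneously for $2\le\ell\le L$,*

$$m_\ell^\sharp\le\begin{cases}C\varepsilon^{-2/\ell}&\text{under Assumption 1 with }r(R)>R,\\ C\varepsilon^{-2/(\ell-1+\gamma')}&\text{under Assumption 1, for any fixed }\gamma'\in(0,\gamma),\\ C\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-\ell}&\text{for Lipschitz }\eta.\end{cases}$$

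*Conversely, let $j\ge1$ and $\ell\ge2$.*

*(a) There are $f\in\mathcal F_\ell$ and $P$ such that every affine function of $j$ nodes of layer $\ell$ has squared $L_2(P)$ distance at least $c\,\mu^*_\ell(8j+1)$ from $f$.*

*(b) Under Assumption 1, for every $L\ge\ell$ there are $f\in\mathcal F_L$ and $P$ such that every measurable function of $j$ nodes of layer $\ell$ has squared distance at least $cj^{-\ell}$ from $f$.*

The proof is given in Appendix C. By (a), none of the three exponents of $1/\varepsilon$ can be improved by selecting nodes of a layer and refitting linearly. By (b), the width $\varepsilon^{-2/\ell}$ is needed even if all later layers are retrained without restriction.

For example, the successive hidden layers of a GELU network need $O(\varepsilon^{-1})$, $O(\varepsilon^{-2/3})$, $O(\varepsilon^{-1/2}),\dots$ nodes, in any input dimension.

### 3.3 Generalization error analysis

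Let $y_i=f^o(x_i)+\xi_i$ for $i=1,\dots,n$. Here $f^o\in\mathcal F_L$, and the variables $x_i\sim P$ and $\xi_i\sim N(0,\sigma^2)$ are all independent, with $\sigma>0$. Define the training error and the minimax risk by

$$\hat L(f)=\frac1n\sum_i(y_i-f(x_i))^2,\qquad \mathcal R(n,d)=\sup_P\inf_{\hat f}\sup_{f^o\in\mathcal F_L}\mathbb E\|\hat f-f^o\|^2_{L_2(P)}.$$

The infimum is over all estimators.

**Theorem 4** (Generalization error of the original network).

*(i) Under Assumption 1, let $1<\alpha<\alpha_2$ and $t\ge1$. With probability at least $1-Ce^{-t}$, every $\hat f\in\mathcal F_L$ satisfies*

$$\|\hat f-f^o\|_{L_2(P)}^2\le C\Big\{\Big(\frac dn\Big)^{\frac{\alpha}{1+\alpha}}+\frac tn+\big(\hat L(\hat f)-\hat L(f^o)\big)_+\Big\}.$$

*For any Lipschitz $\eta$, the same holds with $n^{-1/2}$ as the first term.*

*(ii) Suppose that $\eta$ either satisfies Assumption 1 and is not a polynomial, or fails to be analytic at a point of $(-R,R)$. If there are constants $C,A$ with $\mathcal R(n,d)\le Cd^An^{-\beta}$ for all $n$ and $d$, then $\beta\le\alpha_2/(1+\alpha_2)$.*

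The proof is given in Appendix D. The $n^{-1/2}$ statement is classical and is included for comparison. For non-polynomial analytic activations, the supremum of the attainable $\beta$ is exactly $(1+\gamma)/(2+\gamma)$, at every depth.

## 4 Relation to existing work

The works [19, 20, 21] and [14] turn spectral information into compression or generalization bounds. Our results supply that information. For instance, [19] assumes decay $j^{-1/s}$ and obtains the rate $n^{-1/(1+2s)}$ up to logarithms. At $s=1/2$ this is $n^{-1/2}$, while Theorem 4 gives the exponent $2/3$ for GELU.

The classical dimension-free width is $\varepsilon^{-2}$ [1]. Wang, Wang and Ziyin [24] compress deep analytic networks in the uniform norm to width $O((\log(1/\varepsilon))^d)$, under a condition on the radius of holomorphy. Their bound is stronger for fixed $d$, whereas ours does not depend on $d$. Paquette, Xiao and Zhu [15] study how a power law in the input passes through random features. Bietti and Bach [3] show that depth does not change the decay of ReLU kernels on the sphere. These two works concern random weights.

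Several ingredients come from earlier work.

- Embedding analytic nodes in a power series kernel space, directly or after polynomial approximation, is due to [16, 25]. Budzinskiy [4] uses related expansions for dimension-free low-rank approximation. Our upper bounds on the eigenvalues of the *first* hidden layer are short consequences of these ideas.
- Splitting a compact set into finitely many pieces on which a power series converges is the localization step of Cohen and DeVore [5]. They, and later Li and Zhang [13], bound the loss in Kolmogorov widths under general holomorphic maps. For a network layer we obtain an exact gain.
- The relation between depth and Schatten quasi-norms is well known for linear networks [7].
- Lemma 1 is an instance of the equivalence theorem of optimal design [12]. See [22] for related comparisons between widths and worst-case eigenvalues.
- Theorem 2(i) is analogous to the theorem that only analytic functions operate on the Fourier algebra [11].

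To our knowledge, the depth law for nonlinear networks, its logarithmic form for ReLU, and the exact exponent in Theorem 4 are new.

## 5 Conclusion

In the norm constrained model, the activation and the depth determine the worst-case growth of the degree of freedom. For analytic activations, the single number $\gamma$ fixes the decay exponent of every hidden layer and the optimal pruning exponents. If the activation is not a polynomial, it also fixes the learning exponent.

Some limitations remain. Our constants grow very quickly with $R$ and the depth, so the results identify exponents and do not give practical widths. The row constraint excludes wide Gaussian layers with entry variance $1/m_\ell$. When $r(R)\le R$, we have only the estimates (3) for $\gamma$. For ReLU, a factor $\sqrt{\log j}$ separates the two bounds.

## A Proof of Theorem 1

### A.1 Notations

For an operator $A$, let $s_j(A)$ be its singular values and $\|A\|_q$ their $\ell_q$ quasi-norm. We use Hölder's inequality $\|AB\|_r\le\|A\|_p\|B\|_q$, valid for all positive exponents with $1/r=1/p+1/q$.

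To a layer $h$ we associate the operator $H:w\mapsto\langle w,h(\cdot)\rangle\in L_2(P)$, so that $\mu_j=s_j(H)^2$. Changing every node uniformly by at most $\varepsilon$ changes $H$ by at most $\varepsilon$ in $\|\cdot\|_2$. If $H=H'+H''$, truncating $H'$ to rank $j$ gives

$$\sqrt{T(j)}\le j^{-1/2}\|H'\|_1+\|H''\|_2,\qquad\mu_{2j}\le T(j)/j.\tag{5}$$

For a subset $K$ of a separable Hilbert space and $\alpha\ge1$, define

$$\rho_\alpha(K)=\inf\{\|A\|_{2/(\alpha-1)}:\ K\subset A\mathbb B\},$$

where $\mathbb B$ is the unit ball of the domain of $A$. By Hölder's inequality,

$$\rho_{\alpha+1}(VK)\le\|V\|_2\,\rho_\alpha(K).\tag{6}$$

For $y\in\ell_2$, let $\Gamma_p(y)=(\sqrt{p!/\nu!}\,y^\nu)_{|\nu|=p}$, indexed by multi-indices, and let $\Gamma(y)=(\Gamma_p(y))_{p\ge0}$. Then $\langle\Gamma_p(w),\Gamma_p(y)\rangle=\langle w,y\rangle^p$, and $\|\Gamma(y)\|^2=(1-\|y\|^2)^{-1}$ for $\|y\|<1$.

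### A.2 Preparation of lemmas

**Lemma 1.** *Let $\alpha>1$. The second moment operator of any distribution on $K$ satisfies $\sum_j\mu_j^{1/\alpha}\le\rho_\alpha(K)^{2/\alpha}$. If $K\subset\mathbb R^m$ is compact, the supremum of the left side over distributions equals the right side.*

*Proof.* If $K\subset A\mathbb B$, write $h=Ay$ with $y$ of minimal norm. Then $H=YA^*$, where $Y:v\mapsto\langle v,y\rangle$ has $\|Y\|_2\le1$. Hölder's inequality gives the first claim.

For the second, put $\theta=1/\alpha$ and let $S$ be the supremum. For $\epsilon>0$, let $\Sigma$ maximize $\operatorname{Tr}(\Sigma+\epsilon I)^\theta$ over the convex hull of $\{hh^\top:h\in K\}$. The maximum $S_\epsilon$ is at most $S+m\epsilon^\theta$. Differentiating in the direction $hh^\top-\Sigma$ gives

$$h^\top(\Sigma+\epsilon I)^{\theta-1}h\le\operatorname{Tr}\big[\Sigma(\Sigma+\epsilon I)^{\theta-1}\big]\le S_\epsilon\qquad(h\in K).$$

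Thus $K\subset A\mathbb B$ for $A=S_\epsilon^{1/2}(\Sigma+\epsilon I)^{(1-\theta)/2}$, and $\|A\|_{2/(\alpha-1)}=S_\epsilon^{\alpha/2}$. Let $\epsilon\to0$. ∎

**Lemma 2** (Feature map without loss). *Let $\eta$ be real analytic, $\alpha>1$ and $\rho_\alpha(K)\le M$. There is a Borel map $\Phi$ from $K$ to a separable Hilbert space such that:*

1. *$\rho_\alpha(\Phi(K))\le M'$, where $M'$ depends only on $\eta,R,\alpha,M$.*
2. *For all $\|w\|,|b|\le R$, there is $v$ with $\|v\|\le1$ and $\eta(\langle w,h\rangle+b)=\langle v,\Phi(h)\rangle$ for all $h\in K$.*

*Proof.* Put $q=2/(\alpha-1)<\infty$. There are orthonormal vectors $e_i$ and numbers $s_1\ge s_2\ge\cdots$ with $\sum s_i^q\le(2M)^q$ and

$$K\subset\Big\{\sum_i s_iy_ie_i:\ \|y\|\le1\Big\}.$$

All pre-activations lie in $[-R(2M+1),R(2M+1)]$. Choose $r,B>0$ such that, at every point of this interval, $\eta$ equals its Taylor series within distance $r$, with coefficients $|c_p|\le Br^{-p}$. Set $\delta=r/(4R)$.

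The number $k$ of indices with $s_i>\delta/4$ is at most $(8M/\delta)^q$. Partition $K$ into $N$ Borel cells, on each of which the vector of the first $k$ coordinates has diameter at most $\delta/2$. The number $N$ is bounded in terms of $k,M,\delta$.

Fix a point $h^0$ in each cell, and put $t_i=\min\{1/2,\,2s_i/\delta\}$. For $h$ in the same cell,

$$z:=\frac{h-h^0}{2\delta}=\sum_it_iy_ie_i\qquad\text{with }\|y\|^2\le\tfrac12,$$

because the first $k$ coordinates and the remaining ones each contribute at most $1/4$ to $\|y\|^2$.

Identify vectors with their coordinates along the $e_i$. Then $\Gamma(z)=A'\Gamma(y)$, where $A'=\operatorname{diag}(t^\nu)$ and $\|\Gamma(y)\|\le\sqrt2$. Since $t_i\le1/2$,

$$\|A'\|_q^q=\prod_i\frac1{1-t_i^q}\le\exp\Big(\frac{(4M/\delta)^q}{1-2^{-q}}\Big).$$

Taylor expansion at $\langle w,h^0\rangle+b$ gives $\eta(\langle w,h\rangle+b)=\langle v^0,\Gamma(z)\rangle$ on the cell, where

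$$v^0=\big(c_p(2\delta)^p\Gamma_p(w)\big)_{p\ge0},\qquad\|v^0\|^2\le B^2\sum_p4^{-p}\le2B^2.$$

Take an orthogonal sum with one block for each cell. Let $\Phi(h)$ equal $\sqrt{2N}B\,\Gamma(z)$ in the block of the cell of $h$, and zero elsewhere. Let $v$ be the concatenation of the vectors $v^0$, divided by $\sqrt{2N}B$. Property 2 follows, and $\rho_\alpha(\Phi(K))\le2BN^{1/2+1/q}\|A'\|_q$. ∎

**Lemma 3.** *Under Assumption 1, $\mu^*_{\ell+1}(j)\ge c\,\mu^*_\ell(2j)/j$ for all $\ell,j\ge1$.*

*Proof.* Take a network and $P$ with $\mu:=\mu_{2j}^{(\ell)}>0$. Let $e_1,\dots,e_{2j}$ be the leading eigenvectors of $\Sigma_\ell$. The functions $z_u=(\mu/\mu_u^{(\ell)})^{1/2}\langle e_u,h_\ell\rangle$ are orthogonal in $L_2(P)$, have squared norm $\mu$, and are bounded by a constant.

Choose $b\in(-R,R)$ with $\eta'(b)\ne0$. For a sufficiently small constant $\tau\in(0,R]$,

$$\eta(b+\tau z_u)=\eta(b)+\tau\eta'(b)(z_u+\epsilon_u),\qquad|\epsilon_u|\le|z_u|/4.$$

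Use these $2j$ nodes as layer $\ell+1$.

Let $Z$ and $E$ be the operators with columns $z_u$ and $\epsilon_u$. Then $s_{2j}(Z)=\sqrt\mu$ and $s_j(E)^2\le\|E\|_2^2/j\le\mu/8$. The operator $G=\sqrt{2j}\,H/(\tau\eta'(b))$ differs from $Z+E$ by rank at most one. Weyl's inequality gives $s_j(G)\ge s_{2j}(Z)-s_j(E)\ge\sqrt\mu/2$, which proves the claim. ∎

**Lemma 4.** *Suppose that the nodes have the form $1_U(x)\,p_u(\langle w_u,y(x)\rangle)$, where $\|w_u\|\le1$ and $\|y(x)\|\le1$ on $U$. If each $p_u$ is a polynomial of degree at most $k$, bounded by $B$ on $[-1,1]$, then $\|H\|_1\le2B5^k$.*

*Proof.* Bernstein's growth inequality [8] gives $|p_u(z)|\le B(2+\sqrt5)^k$ for $|z|=2$. By Cauchy's estimate, the $i$-th coefficient has modulus at most $B5^k2^{-i}$. The degree $i$ part of $H$ factors through $\Gamma_i$ into two operators, with Hilbert–Schmidt norms at most $B5^k2^{-i}$ and $1$. Sum over $i$. ∎

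The next two lemmas use standard facts about Gegenbauer polynomials [9]. For $k\ge4$, let $\nu_k(dt)=c_k(1-t^2)^{(k-3)/2}dt$ be the law of one coordinate on the sphere $S^{k-1}$. Here $c_k\asymp\sqrt k$ and $\nu_{k+1}\le2\nu_k$. The orthonormal polynomials of $\nu_k$ satisfy $tQ_p=a_{p+1}Q_{p+1}+a_pQ_{p-1}$, with

$$a_p^2=\frac{p(p+k-3)}{(2p+k-2)(2p+k-4)}=\frac14\Big(1-\frac{(k-2)(k-4)}{(2p+k-2)(2p+k-4)}\Big).$$

Thus $a_p^2$ is nondecreasing and concave in $p\ge1$, and $p/(k+4p)\le a_p^2\le1/4$. For a continuous function $g$, let $\hat g_p$ be its coefficients in this basis, and put

$$\pi_k=\sum_{p\le k}\hat g_pQ_p,\qquad E_k(g)=\|g-\pi_k\|^2_{L_2(\nu_k)}.$$

**Lemma 5.** *Let $P$ be uniform on $S^{k-1}$ and $j^2\le2^{k-4}$. There are unit vectors $w_1,\dots,w_j$ such that the layer with nodes $g(\langle w_u,x\rangle)$ has $\mu_j\ge E_k(g)/(2j)$.*

*Proof.* Project the nodes onto the spherical harmonics of degree greater than $k$. Each projection has squared norm $E_k(g)$. By the addition formula, two projections have inner product

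$$\sum_{p>k}\hat g_p^2\,Q_p(\langle w_u,w_v\rangle)/\sqrt{n_p},$$

where $n_p\ge\binom{p+k-2}{k-2}\ge2^{k-2}$ is the dimension of the harmonics of degree $p$. For independent uniform $w_u,w_v$, this inner product has mean square at most $2^{2-k}E_k(g)^2$.

For some choice of the $w_u$, the off-diagonal part of the Gram matrix therefore has Frobenius norm at most $E_k(g)/2$. The Gram matrix of the nodes dominates that of their projections, so its eigenvalues are at least $E_k(g)/2$. Divide by $j$. ∎

**Lemma 6.** *Suppose that $\mu_2^*(j;d)\le Cd^Aj^{-1-\theta}$ for all $j,d$, with $\theta\in(0,1]$. Then, for every $b\in[-R,R]$, $\eta$ extends holomorphically to the open disc with center $b$ and radius $\theta R/30$.*

*Proof.* Put $g(t)=\eta(b+Rt)$. Lemma 5 with $j=\lfloor2^{(k-4)/2}\rfloor$ gives $E_k(g)\le Ck^A2^{-\theta k/2}$. Since $\nu_k\le2\nu_{k-1}$,

$$\|\pi_k-\pi_{k-1}\|_{L_2(\nu_k)}\le Ck^{A/2}2^{-\theta k/4}.$$

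For $p\le k$ and $z\in\mathbb C$, the recurrence and the monotonicity of $a_p$ give

$$|Q_p(z)|\le\prod_{i=1}^k\Big(1+\frac{|z|}{a_i}\Big)\le\exp\Big(|z|\sum_{i=1}^k\sqrt{5k/i}\Big)\le e^{5k|z|}.$$

Hence $|\pi_k(z)-\pi_{k-1}(z)|\le Ck^{(A+1)/2}e^{5k|z|}2^{-\theta k/4}$. As $1/6<(\log2)/4$, the polynomials $\pi_k$ converge uniformly on $|z|\le\theta/30$.

On the real part of this disc, the density of $\nu_k$ is at least $ce^{-k\theta^2/900}$. The bound on $E_k(g)$ then shows that $\pi_k\to g$ there in Lebesgue $L_2$. So the holomorphic limit agrees with $g$. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $K=h_\ell(\mathcal X)$. By Lemma 1, $\rho_\alpha(K)\le S^{\alpha/2}$. By Lemma 2, $h_{\ell+1}=V\Phi(h_\ell)$, where $V$ has rows $v_u/\sqrt{m_{\ell+1}}$ and hence $\|V\|_2\le1$. Now (6) gives $\rho_{\alpha+1}(h_{\ell+1}(\mathcal X))\le M'$. Apply Lemma 1 again. ∎

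*Proof of Theorem 1.* **Step 1: the first hidden layer.** Put $\varrho=\min\{1,r(2R)/(2R)\}$ and $\tau=\operatorname{arcsinh}\varrho\ge\varrho/2$. The functions $t\mapsto\eta(b+Rt)$, for $|b|\le R$, are holomorphic and uniformly bounded on the Bernstein ellipse with parameter $e^\tau$. By Bernstein's theorem [8], they are within $Ce^{-\tau k}$ of polynomials of degree $k$ on $[-1,1]$. Lemma 4 and (5) give

$$\sqrt{T_2(j)}\le C5^kj^{-1/2}+Ce^{-\tau k}.$$

Taking $k=\lfloor\log j/(4\log5)\rfloor$ shows that $\gamma:=\alpha_2-1\ge\tau/(2\log5)$. This implies the lower bound in (3). Lemma 3 gives $\gamma\le1$. Lemma 6, applied to every $\theta<\gamma$, gives the upper bound in (3).

**Step 2: later layers.** If $1<\alpha<\alpha_\ell$, then $S_\ell(\alpha)$ is bounded uniformly over all networks. Proposition 1 gives $\alpha_{\ell+1}\ge\alpha+1$. Lemma 3 gives $\alpha_{\ell+1}\le\alpha_\ell+1$. Induction proves (2).

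**Step 3: the case $r(R)>R$.** Choose $R<R_1<R_2<r(R)$. The Taylor coefficients at $b\in[-R,R]$ satisfy $|c_p|\le CR_2^{-p}$. So every node of layer 2 is the inner product of the uniformly bounded vectors $\Gamma(Rx/R_1)$ and $(c_p(R_1/R)^p\Gamma_p(w))_p$.

By (6) with $\alpha=1$ and Lemma 1, $S_2(2)\le C$. Proposition 1 then gives $S_\ell(\ell)\le C$. The upper bounds in (4) follow, using $\mu/(\mu+\lambda)\le(\mu/\lambda)^{1/\ell}$. The lower bound follows by iterating Lemma 3 from $\mu_1^*(j)=1/j$. ∎

## B Proof of Theorem 2

**(i)** This follows from Lemma 6, whose proof uses only continuity of $\eta$.

**(ii)** Sudakov's inequality states that $\epsilon\sqrt{\log N(K,\epsilon)}\le C\,\mathbb E\sup_{v\in K}\langle G,v\rangle$, where $N$ is the covering number and $G$ is standard Gaussian. Hence, if $\|V\|_2\le R$ and $k\ge1$, the set $V\mathbb B$ is covered by at most $e^k$ balls of radius $CR/\sqrt k$.

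Let $V$ have rows $w_u^{(i)}/\sqrt{m_{i+1}}$. Then $\|V\|_2\le R$ and

$$\|h_{i+1}(x)-h_{i+1}(x')\|\le C\|V(h_i(x)-h_i(x'))\|.$$

A set on which $h_i$ has diameter $\Delta$ therefore splits into at most $e^k$ sets on which $h_{i+1}$ has diameter at most $C\Delta/\sqrt k$. By iteration, $\mathbb B^d$ splits into at most $e^{(\ell-2)k}$ Borel cells on which $h_{\ell-1}$ has diameter at most $\Delta=Ck^{-(\ell-2)/2}$.

On a cell with base point $x^0$, put $y(x)=(h_{\ell-1}(x)-h_{\ell-1}(x^0))/\Delta$. Each node of layer $\ell$ is a bounded, $C\Delta$-Lipschitz function of $\langle w_u/R,y(x)\rangle\in[-1,1]$. By Jackson's theorem [8], this function is within $C\Delta/k$ of a polynomial of degree $k$. Summing Lemma 4 over the cells and using (5),

$$\sqrt{T_\ell(j)}\le Ce^{\ell k}j^{-1/2}+Ck^{-\ell/2}.$$

Take $k=\lfloor\log j/(4\ell)\rfloor$ for large $j$. The trace bound covers the remaining $j$.

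**(iii)** The upper bound follows from (ii) and (5). For the lower bound, let $g(t)=t_+$. The polynomial $Q_p$ solves

$$\big((1-t^2)^{(k-1)/2}Q_p'\big)'=-p(p+k-2)(1-t^2)^{(k-3)/2}Q_p.$$

Green's identity on $[0,1]$, applied to $Q_p$ and $t$, gives for $p\ge2$

$$\hat g_p=-\frac{c_kQ_p(0)}{(p-1)(p+k-1)}.$$

For even $p$, the recurrence and the log-concavity of $a_p$ give

$$Q_p(0)^2=\prod_{i=1}^{p/2}\frac{a_{2i-1}^2}{a_{2i}^2}\ge\frac{a_1^2}{a_2a_p}\ge\sqrt{2/k}.$$

Summing over even $p\in(k,2k]$ yields $E_k(g)\ge ck^{-5/2}$.

Take $k=2\lceil\log_2j\rceil+4$, and let $P$ be uniform on $S^{k-1}$. Suppose that $\langle e_u,h_i(x)\rangle=\tau_ix_u$ for orthonormal vectors $e_1,\dots,e_k$, as holds for $i=1$ with $\tau_1=1$. The layer with the $2k$ nodes $(\pm R\langle e_u,h_i\rangle)_+$ has the same property, with $\tau_{i+1}=R\tau_i/(2\sqrt k)$.

We can therefore give layer $\ell$ the nodes $R\tau_{\ell-1}\langle w_u,x\rangle_+$ for any unit vectors $w_u$. Lemma 5 yields $\mu_\ell^*(j)\ge cj^{-1}k^{-(\ell-2)-5/2}$. ∎

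## C Proof of Theorem 3

We use two published results.

**Sparsification** [6]. If $\|A\|_\infty\le1$ and $\|A\|_2^2\le k$, with $k\ge1$, there is a diagonal matrix $D$ with $O(k)$ nonzero entries such that $\|A^\top D^2A-A^\top A\|_\infty\le1/4$.

**Restricted invertibility** [17]. A matrix $G$ with $m$ columns has $\lfloor\|G\|_2^2/(4\|G\|_\infty^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|G\|_2^2/(4m)$.

Here $\|\cdot\|_\infty$ is the operator norm and $\|\cdot\|_2$ the Frobenius norm, as in Section A.1.

**Lemma 7.** *For a layer of width $m$ and $\lambda>0$, there is a diagonal matrix $D$ with $O(1+N(\lambda))$ nonzero entries and $\operatorname{Tr}D^2\le3m/2$, such that the minimum of (1) is at most $2\lambda\|w\|^2$ for every $w$.*

*Proof.* Apply sparsification to $A=2^{-1/2}[\Sigma^{1/2}(\Sigma+\lambda I)^{-1/2},\ m^{-1/2}\mathbf 1]$. The two diagonal blocks give the trace bound and

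$$G:=\Sigma^{1/2}D^2\Sigma^{1/2}+\lambda I\succeq\tfrac12(\Sigma+\lambda I).$$

The minimum of (1) equals $\lambda w^\top\Sigma^{1/2}G^{-1}\Sigma^{1/2}w\le2\lambda\|w\|^2$. ∎

**Upper bounds.** Apply Lemma 7 to all hidden layers with the same $\lambda$. Each regression has error at most $R\sqrt{2\lambda}$, and $\|\beta\|\le\sqrt2R$. The new coefficients $D\beta/\sqrt m$ of the unnormalized nodes have $\ell_1$ norm at most $\sqrt3R$. So the pre-activations of both networks lie in a fixed interval, on which $\eta$ is Lipschitz.

Let $e_\ell$ be the largest $L_2(P)$ error of a retained node of layer $\ell$. Then $e_2=0$ and $e_{\ell+1}\le C(e_\ell+\sqrt\lambda)$. The output error is therefore at most $C\sqrt\lambda$, and we take $\lambda=c\varepsilon^2$.

Finally, $N_\ell(\lambda)\le k+T_\ell(k)/\lambda$ for every $k$. The three widths follow from Theorems 1 and 2(ii), by choosing the least $k$ for which the bound on $T_\ell(k)$ is at most $k\lambda$.

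**Lower bound (a).** Take a layer with $\mu:=\mu_{8j+1}^{(\ell)}\ge\mu_\ell^*(8j+1)/2$. We may assume $\mu>0$. Projecting out the constants leaves at least $8j$ singular values of size at least $\sqrt\mu$. Hence there is a contraction $U:L_2(P)\to\mathbb R^{8j}$ that annihilates constants and makes all $8j$ singular values of $UH$ equal to $\sqrt\mu$.

Restricted invertibility gives $2j$ nodes such that

$$\Big\|a_0+\sum_ua_u\phi_u\Big\|^2_{L_2(P)}\ge2j\mu\sum_ua_u^2\qquad\text{for all coefficients}.$$

Let layer $\ell$ consist of these nodes, and set $f=\frac R{2j}\sum_u\phi_u$. An affine function of $j$ of them leaves $j$ coefficients of the difference equal to $R/(2j)$. Its squared error is at least $R^2\mu/2$.

**Lower bound (b).** Let $B\ge1$ bound all nodes. Choose admissible $b,\tau$ such that $\psi(t)=\eta(b+\tau t)$ is bi-Lipschitz on $[-B,B]$. Let $m=2j$, let $x$ be uniform on $\{\pm m^{-1/2}\}^m$, and set $\phi_{i+1,u}=\psi(h_{i,u})$ for $i<\ell$.

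The coordinates of $h_\ell$ are independent, and each takes two equally likely values at distance at least $cm^{-\ell/2}$. Thus $z=m^{-1/2}\sum_uh_{\ell,u}$ has conditional variance at least $cm^{-\ell}$ given any $j$ coordinates. Using later layers of width one, put $f=R\,\psi^{\circ(L-\ell)}(z)$. A bi-Lipschitz map preserves conditional variances up to a constant factor, which proves the claim. ∎

## D Proof of Theorem 4

### D.1 Upper bound

**Lemma 8.** *Under Assumption 1, let $1<\alpha<\alpha_2$. For every $P$, the $\varepsilon$-entropy of $\mathcal F_L$ in $L_2(P)$ is at most $Cd\,\varepsilon^{-2/\alpha}$.*

*Proof.* We may assume $\varepsilon<1/2$. Fix $\alpha'\in(\alpha,\alpha_2)$. Prune only layer 2, by Lemma 7 with $\lambda=\varepsilon^2$. This leaves $k\le C\varepsilon^{-2/\alpha'}$ nodes and changes the output by at most $C\varepsilon$. The next layer now reads

$$g(x)=\big(\omega_u\,\eta(\langle w_u,x\rangle+b_u)\big)_{u\le k},\qquad\|\omega\|^2\le3/2,$$

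through weight vectors of norm at most $\sqrt2R$.

Round $\omega$ and each $(w_u,b_u)$ to $\varepsilon$-nets of their parameter sets. This changes $g$, and hence the output, uniformly by at most $C\varepsilon$. The logarithm of the number of rounded maps $g$ is at most $Cdk\log(1/\varepsilon)\le Cd\,\varepsilon^{-2/\alpha}$.

Fix a rounded map $g$. Repeating nodes in proportions tending to $\omega_u^2/\|\omega\|^2$ shows that its covariance eigenvalues are at most $\frac32\mu_2^*(j)$ under every distribution. By Lemma 1, $\rho_\alpha(g(\mathbb B^d))\le C$.

Set $\Psi_2=g$. Define $\Psi_{i+1}=\Phi\circ\Psi_i$ by applying Lemma 2 to $\Psi_i(\mathbb B^d)$ with norm bound $\sqrt2R$. By induction, every node of layer $i+1$ equals $\langle v_u,\Psi_{i+1}\rangle$ with $\|v_u\|\le1$. The induction continues because $\|m^{-1/2}\sum_uw_uv_u\|\le R$ for every weight vector $w\in\mathbb R^m$ with $\|w\|\le R$.

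Thus *every* network built on $g$ has the form $\langle v,\Psi_L\rangle+b$ with $\|v\|\le\sqrt2R$, and $\Psi_L$ depends only on $g$. By Lemma 1, the functions $\langle v,\Psi_L\rangle$ lie in an ellipsoid of $L_2(P)$ with semi-axes at most $Cj^{-\alpha/2}$. Such an ellipsoid has entropy $O(\varepsilon^{-2/\alpha})$ [23, Example 5.12]. Adding a net for $b$ completes the proof. ∎

*Proof of Theorem 4(i).* The star hull of $\mathcal F_L-f^o$ is uniformly bounded and satisfies the entropy bound of Lemma 8 for every empirical measure. The entropy integral bounds of [23, Corollary 13.7] and [10, Theorem 3.1] show that its localized Gaussian and Rademacher complexities have squared critical radii $O((d/n)^{\alpha/(1+\alpha)})$.

Put $\delta^2=C\{(d/n)^{\alpha/(1+\alpha)}+t/n\}$, and let $\|\cdot\|_n$ be the empirical norm. By [23, Lemma 13.12 and Theorem 14.1], with probability at least $1-Ce^{-t}$, all $g\in\mathcal F_L-f^o$ satisfy

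$$\|g\|^2_{L_2(P)}\le2\|g\|_n^2+\delta^2,\qquad\text{and}\qquad\Big|\frac1n\sum_i\xi_ig(x_i)\Big|\le2\delta\|g\|_n\ \text{ if }\|g\|_n\ge\delta.$$

For $g=\hat f-f^o$ we have $\|g\|_n^2=\frac2n\sum_i\xi_ig(x_i)+\hat L(\hat f)-\hat L(f^o)$, and the claim follows.

For Lipschitz $\eta$, the rows acting on hidden nodes have $\ell_1$ norm at most $R$. Layerwise contraction [2] bounds the global complexities by $C/\sqrt n$. The same argument then applies with $\delta^2=C(n^{-1/2}+t/n)$. ∎

### D.2 Lower bound

We first show that allowing a polynomial factor in the dimension does not improve the decay exponent.

**Lemma 9.** *Let $\eta$ be real analytic and not a polynomial. If $\mu_2^*(j;d)\le Cd^Aj^{-\alpha}$ for all $j,d$, with $\alpha>1$, then $\alpha\le\alpha_2$.*

*Proof.* **Step 1: $\alpha\le2$.** Let $g(t)=\eta(Rt)$. Let $P$ be uniform on $\{\pm k^{-1/2}\}^k$, and use all $2^k$ nodes $g(\langle w,x\rangle)$ with $w$ in this set. The singular values of $H$ are the absolute Fourier coefficients of $g(k^{-1}\sum_i\epsilon_i)$ on $\{\pm1\}^k$.

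For fixed $p$, each of the $\binom kp$ coefficients of degree $p$ is an averaged $p$-th difference, and equals $k^{-p}(g^{(p)}(0)+o(1))$ as $k\to\infty$. If $g^{(p)}(0)\ne0$, the hypothesis forces $\alpha\le2+A/p$. There are infinitely many such $p$.

**Step 2: removing the dimension.** Fix $q\in(2/\alpha,2)$. Then $q>1$, and $\|H\|_q\le Ck^{A/2}$ for every first hidden layer in input dimension $k$.

Take a layer in any dimension $d$, with nodes $g_u(\langle w_u,x\rangle)$, where $g_u(t)=\eta(b_u+Rt)$ and $\|w_u\|\le1$. Cut off $g_u$ smoothly outside $[-1,1]$, so that each derivative is bounded on $\mathbb R$ uniformly in $u$. Let $H_s$ be the operator with nodes $g_u(s\langle w_u,x\rangle)$.

Fix an integer $p\ge1$. Let $\kappa$ be a large integer, $k\ge\kappa$ and $0\le s\le1-\kappa^{-1/4}$. Let $\Pi$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries, and write $[\cdot]$ for projection onto $\mathbb B^k$. The nodes

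$$g_u\big(\langle[\sqrt s\,\Pi w_u],[\sqrt s\,\Pi x]\rangle\big)$$

form an admissible layer in dimension $k$. Let $\bar H_{s,k}$ be the expectation of its operator over $\Pi$. Since $q>1$, we have $\|\bar H_{s,k}\|_q\le Ck^{A/2}$.

For fixed $u$ and $x$, a chi-square tail bound shows that a projection is active with probability at most $2e^{-\sqrt\kappa/8}$. The variable $Z=\langle\Pi w_u,\Pi x\rangle$ is an average of $k$ i.i.d. variables with mean $z=\langle w_u,x\rangle$ and uniformly bounded moments of each order. By Taylor's formula, the nodes of $\bar H_{s,k}$ equal

$$g_u(sz)+\sum_{i=2}^{2p-1}\frac{s^ig_u^{(i)}(sz)}{i!}\,\mathbb E(Z-z)^i+O(\kappa^{-p}),$$

uniformly in $u$ and $x$.

Each $\mathbb E(Z-z)^i$ is a polynomial in $1/k$ of degree less than $i$, with no constant term. Choose $\zeta_1,\dots,\zeta_{2p}$ with $\sum_l\zeta_l=1$ and $\sum_l\zeta_ll^{-i}=0$ for $1\le i<2p$. Then

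$$\Big\|H_s-\sum_l\zeta_l\bar H_{s,l\kappa}\Big\|_2\le C\kappa^{-p}.$$

A finite difference of order $4p$ in $s$ also gives

$$\Big\|H_1-\sum_{l=1}^{4p}(-1)^{l-1}\binom{4p}lH_{1-l\kappa^{-1/4}}\Big\|_2\le C\kappa^{-p}.$$

Combining the two estimates, $s_j(H_1)\le C\kappa^{A/2}j^{-1/q}+C\kappa^{-p}$. With $\kappa=\lceil j^{1/p}\rceil$, this yields $\alpha_2\ge2/q-A/p$. Let $p\to\infty$ and $q\to2/\alpha$. ∎

*Proof of Theorem 4(ii).* **Step 1: embedding a ball.** In both cases, $\eta$ is non-constant on $(-R,R)$. Hence some mollification $\bar\eta$ has $\bar\eta'(b)\ne0$, with $b$ and the whole averaging window inside $(-R,R)$. For small $\tau$, the map $t\mapsto\bar\eta(b+\tau t)$ is bi-Lipschitz on $[-B,B]$, where $B$ bounds all nodes. It is a uniform limit of averages of nodes with admissible biases.

Compose this map $L-2$ times and multiply by $R$. We obtain a fixed bi-Lipschitz map $F$ such that $F(\langle w,h_2\rangle)$ lies in the uniform closure of $\mathcal F_L$, for every first hidden layer and every $\|w\|\le1$.

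**Step 2: Fano's inequality.** Let $j\ge2$. The functions $\langle w,h_2\rangle$ with $\|w\|\le1$ contain a $j$-dimensional $L_2(P)$ ball of radius $(\mu_j^{(2)})^{1/2}$. For $\delta^2\le\mu_j^{(2)}$, choose $2^j$ points in the concentric ball of radius $\delta$ that are $\delta/2$-separated.

Applying $F$ and approximating uniformly gives $2^j$ members of $\mathcal F_L$ with pairwise distances between $c\delta$ and $C\delta$. The Kullback–Leibler divergences between the corresponding sample laws are at most $Cn\delta^2$. Taking $\delta^2=\min\{\mu_j^{(2)},cj/n\}$, Fano's inequality [18] gives

$$\mathcal R(n,d)\ge c\min\{\mu_2^*(j;d),\ j/n\}.\tag{7}$$

**Step 3: conclusion.** Suppose that $\beta>\alpha_2/(1+\alpha_2)$. By decreasing $\beta$, we may assume $\beta<1$. Put $\alpha=\beta/(1-\beta)$, so that $\alpha>\alpha_2\ge1$.

Write $\mu=\mu_2^*(j;d)$ and, if $\mu>0$, take $n=\lceil j/\mu\rceil$ in (7). This gives $\mu\le Cd^A(\mu/j)^\beta$, that is,

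$$\mu_2^*(j;d)\le Cd^{A/(1-\beta)}j^{-\alpha}.$$

The trace bound covers $j=1$. This contradicts Lemma 9 in the analytic case and Lemma 6 in the non-analytic case. ∎

## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

[3] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[4] S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.

[5] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 2016.

[6] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

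[7] Z. Dai, M. Karzand, and N. Srebro. Representation costs of linear neural networks: Analysis and design. *NeurIPS*, 2021.

[8] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[9] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[10] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.

[11] H. Helson, J.-P. Kahane, Y. Katznelson, and W. Rudin. The functions which operate on Fourier transforms. *Acta Math.*, 1959.

[12] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, 1974.

[13] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

[14] S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598.

[15] E. Paquette, K. L. Xiao, and Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.

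[16] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[17] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] T. Suzuki. Fast learning rate of deep learning via a kernel perspective. arXiv:1705.10182.

[20] T. Suzuki et al. Spectral-Pruning: Compressing deep neural network via spectral analysis. arXiv:1808.08558.

[21] T. Suzuki, H. Abe, and T. Nishimura. Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network. *ICLR*, 2020.

[22] R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

[23] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

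[24] H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.

[25] Y. Zhang, J. D. Lee, and M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.
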